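# Monotone Bandit Learning for Coalitions of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The arms of a bandit problem often come in groups, such as the items of one seller. A learner is *monotone for a coalition* of arms if raising their rewards never lowers the probability that one of them is played. Work on monotone adversarial bandits has concentrated on owners of a single arm. For larger coalitions, the available method separates exploration from exploitation and has regret of order $T^{2/3}$. We determine the optimal dependence on the horizon $T$ for every family of coalitions. If any two coalitions are nested or disjoint, exact monotonicity is compatible with regret $\tilde O(h\sqrt{KT})$, where $K$ is the number of arms and $h$ is the depth of the family. For every other family, the minimax regret is $\tilde\Theta(T^{2/3})$ for fixed $K$. In particular, a known partition of the arms among owners costs only logarithmic factors. Requiring that no arm ever benefit from another arm's rewards raises the minimax regret to $\tilde\Theta(K^{1/3}T^{2/3})$ for $K\ge3$.

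## I. Introduction

Bandit algorithms distribute exposure among advertisements, products, videos and articles. These items have owners, and an owner usually holds several of them. If better performance by one item can reduce the exposure of the portfolio, its owner has a reason to degrade that item. Can a learner exclude this possibility without learning more slowly? Must it know who owns what? Can it give the same guarantee to overlapping groups, such as sellers and product categories?

With full information, Hedge [1] gives this guarantee to all groups at once. Under bandit feedback, the rewards of one arm also determine how much is learned about the others. Babaioff, Sharma and Slivkins [2] avoid this interaction by separating exploration from exploitation, at regret $\tilde O(K^{1/3}T^{2/3})$. Slivkins [3] asked whether monotone allocation is compatible with optimal adversarial regret, and a recent preprint [4] reports a solution. In these works each agent holds one arm. To our knowledge, neither a rate below $T^{2/3}$ nor a lower bound above $\sqrt{KT}$ was known for general coalitions.

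We show that the answer depends on whether two coalitions overlap without being nested. Our contributions are as follows.

- For families with no such pair, we give an exactly monotone algorithm, *Hedge with Coalition Bonuses* (HCB), with regret $\tilde O(h\sqrt{KT})$.
- We prove that one such pair forces regret $\Omega(T^{2/3}/\log T)$. Monotonicity for all coalitions forces $\Omega(K^{1/3}T^{2/3}/\log T)$. Separated exploration matches the first bound in $T$, and the second in both $K$ and $T$, up to logarithms.
- We prove that the same families admit $\tilde O(\sqrt T)$ regret when only total exposure, summed over the rounds, must be monotone.

## II. Problem Description

We write $[K]=\{1,\dots,K\}$, $\mathrm I(\cdot)$ for the indicator function, $e_i$ for the $i$th basis vector and $\|\cdot\|$ for the maximum norm. Logarithms are natural unless a base is shown. Throughout, $2\le K\le T$ and $T\ge3$.

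A reward table $r=(r_i(t))\in[0,1]^{K\times T}$ is fixed before play. In round $t$, a randomized learner selects an arm $A(t)$ and observes only $r_{A(t)}(t)$. A *coalition* is a nonempty set $S\subseteq[K]$. Its *exposure* in round $t$ is
$$P_t(S;r):=\Pr(A(t)\in S).$$

**Definition 1.** A learner is *$S$-monotone* if $P_t(S;r)\le P_t(S;r')$ for every $t$, whenever $r\le r'$ entrywise and the two tables agree on the arms outside $S$. For a nonempty family $\mathcal S$ of coalitions, it is *$\mathcal S$-monotone* if it is $S$-monotone for every $S\in\mathcal S$.

The learner knows $\mathcal S$. Two coalitions *cross* if they intersect and neither contains the other. A family with no crossing pair is *laminar*. Its *depth* $h$ is the largest number of its members that contain a common arm. A partition has depth one. A partition together with all single arms has depth at most two.

A learner is *cross-monotone* if raising the rewards of one arm never raises the exposure of another. Since $P_t(S;r)=1-\sum_{i\notin S}P_t(\{i\};r)$, this is equivalent to monotonicity for all coalitions.

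## III. Performance Metric: Regret

The worst-case regret of a learner is
$$\mathrm{Reg}(T):=\sup_r\Big\{\max_i\sum_{t=1}^Tr_i(t)-\mathrm E\sum_{t=1}^Tr_{A(t)}(t)\Big\}.$$
Let $\mathrm{Reg}^*_{\mathcal S}(T)$ be its infimum over $\mathcal S$-monotone learners. Even without constraints, the minimax regret is $\Omega(\sqrt{KT})$ [5].

A bound $\mathrm{Reg}(T)\le R$ also applies to every initial segment, because later rewards can be set to zero. Hence, for a random table with independent entries of means $\bar r_i(s)$,
$$\mathrm E\sum_{s\le t}\big(\bar r_i(s)-\bar r_{A(s)}(s)\big)\le R\qquad\text{for all }i,t.\tag{1}$$

## IV. A Bonus-Based Algorithm for Laminar Families

Suppose an arm $j\in S$ leads for a while and then falls far behind. Its early rewards then have little direct effect on the exposure of $S$. They still have an indirect effect: they reduced exploration and made the other estimates noisier, which can hurt $S$. HCB compensates by slowly pulling each arm's score toward the leading score in each of its coalitions. The lead of $j$ thus leaves a lasting credit with its partners.

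Let $c>0$ be a sufficiently small absolute constant, and set
$$n=\lceil4\log T\rceil,\quad \eta=\frac{c}{hn^3\sqrt{KT}},\quad\beta=\frac c{h^2T},\quad D=\Big\lceil\tfrac12\log_2\frac TK\Big\rceil,\quad\gamma=2^{-D}.$$
If $T<Kn^2$, HCB plays uniformly at random. Assume from now on that $T\ge Kn^2$.

For scores $x\in\mathbb R^K$, let
$$\Lambda_S(x)=\log\sum_{i\in S}e^{x_i},\qquad\omega^S(x)=\nabla\Lambda_S(x),\qquad a_i(x)=\Lambda_{[K]}(x)-x_i .$$
Thus $\omega^S$ is the exponential-weights distribution on $S$. Write $\omega=\omega^{[K]}$. The playing distribution and the bonus are
$$p_i(x)=\sum_{d=1}^D2^{-d}\omega_i(2^{-d}x)+\frac\gamma K,\qquad B_i(x)=\sum_{S\in\mathcal S:\,i\in S}\big(\Lambda_S(x)-x_i\big).$$
Rewards are estimated using
$$q(a)=\frac1{6K}\Big(\frac1{1+a}+\gamma\Big),\qquad\zeta(a,U)=\frac{n+2}{q(a)}\Big(1-\frac U{Kq(a)}\Big)_+^{n+1}.$$

We have $q(a_i)\le p_i$. Indeed, if $1+a_i\le2^D$, the least $d\ge1$ with $2^d\ge1+a_i$ contributes at least $1/(2eK(1+a_i))$ to $p_i$. Otherwise, the term $\gamma/K$ suffices. Also $Kq(a)\le1/3$, so the following procedure is well defined.

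> **Algorithm HCB**
>
> With probability $1/T$, run the linear branch for all rounds. Otherwise, run the main branch.
>
> *Linear branch.* Draw $u$ uniformly from $[T]$ and play uniformly through round $u$. With probability $r_{A(u)}(u)$, repeat $A(u)$ in all later rounds. Otherwise, continue to play uniformly.
>
> *Main branch.* Set $X(1)=0$. In round $t$:
>
> 1. Compute $a_i=a_i(X(t))$, $p_i=p_i(X(t))$ and $q_i=q(a_i)$.
> 2. Draw $I(t)\in[K]$ and $U(t)\in[0,1]$ independently and uniformly.
> 3. If $U(t)<Kq_{I(t)}$, play $I(t)$. Otherwise, play $i$ with probability proportional to $p_i-q_i$.
> 4. Set $X(t+1)=X(t)+\beta B(X(t))+Z_t(X(t))$, where
> $$Z_t(x)=\eta\,r_{I(t)}(t)\,\zeta\big(a_{I(t)}(x),U(t)\big)\,e_{I(t)}.$$

The main branch plays according to $p(X(t))$. Its update uses only observed rewards, since $\zeta=0$ in the second case of Step 3. Moreover, $\int_0^1\zeta(a,U)\,dU=K$, and so
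$$\mathrm E\,Z_t(x)=\eta\,r(t)\qquad\text{for every }x.\tag{2}$$
The weight $\zeta$ makes the scores $n$ times continuously differentiable in the rewards for each fixed sequence of draws.

## V. Separated Hedge for Arbitrary Families

For the remaining families we use the standard separation of exploration from exploitation [2], [6]. Let $\theta=\min\{1,(K\log K/T)^{1/3}\}$.

In each round, *Separated Hedge* (SH) explores with probability $\theta$. It then plays a uniformly random arm $i$ and adds $(K/\theta)(1-r_i(t))$ to an estimated loss $L_i$, which starts at zero. Otherwise it samples from $\omega(-\theta^2L/K)$ and makes no update.

## VI. Analysis of the Regret

We begin with the guarantee for HCB.

**Theorem 1. Regret bound for laminar families.** *If $\mathcal S$ is laminar with depth $h$, then HCB is $\mathcal S$-monotone and*
$$\mathrm{Reg}(T)=O\big(h\sqrt{KT}\log^5T\big).$$

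*Proof.* See Appendices A and B. ∎

Monotonicity here is exact: it holds for every table, every round and arbitrarily small changes in the rewards. For bounded depth, the regret is optimal in $K$ and $T$ up to logarithms. The next theorem shows that laminarity is necessary.

**Theorem 2. Lower bound for crossing coalitions.** *A learner that is monotone for two crossing coalitions satisfies*
$$\mathrm{Reg}(T)\ge\frac{T^{2/3}}{40\log_2T}.$$
*If $K\ge3$, a cross-monotone learner satisfies*
$$\mathrm{Reg}(T)\ge\frac{(K-1)^{1/3}T^{2/3}}{40\log_2T}.$$

*Proof.* See Appendix C. ∎

The proof makes an arm in the intersection temporarily the best, which limits exploration during that period. After this arm drops out, neither coalition may lose exposure, so their shares must be almost what they would have been without the intervention. Therefore, even when the learner collects many samples, it can rely on them little more than if it had collected few.

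**Theorem 3. Regret bound for all coalitions.** *SH is cross-monotone and has regret at most $\frac52(K\log K)^{1/3}T^{2/3}$.*

*Proof.* The argument is standard and is recalled in Appendix D. ∎

Together with the unconstrained lower bound, these theorems classify all families.

**Corollary 1. Minimax rates.** *For fixed $K$,*
$$\mathrm{Reg}^*_{\mathcal S}(T)=\begin{cases}\tilde\Theta(\sqrt T)&\text{if }\mathcal S\text{ is laminar},\\ \tilde\Theta(T^{2/3})&\text{otherwise.}\end{cases}$$
*Uniformly over $3\le K\le T$, the rate is $\tilde\Theta(\sqrt{KT})$ for any partition and $\tilde\Theta(K^{1/3}T^{2/3})$ for the family of all coalitions.*

**Remark 1.** Knowing the ownership structure changes the exponent. A learner that protects the owners under every possible partition is cross-monotone.

**Remark 2.** Suppose a learner treats the arm labels symmetrically and is monotone for some $S$ with $2\le|S|\le K-1$. Exchanging one arm of $S$ with an outside arm gives a crossing coalition for which it is also monotone. Hence, for fixed $K$ and large $T$, a symmetric learner with regret $\tilde O(\sqrt T)$ fails to be monotone for every such $S$. This applies, for example, to optimally tuned Exp3 [5].

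## VII. Extensions

**Total exposure:** An owner may care only about $\sum_tP_t(S;r)$. Call a learner *weakly $S$-monotone* if this sum is nondecreasing in the rewards of $S$. This allows a loss in one round to be offset by a gain in another.

**Theorem 4. Lower bound for total exposure.** *A learner that is weakly monotone for two crossing coalitions has regret $\Omega(T^{5/9})$.*

*Proof.* See Appendix E. ∎

By Theorems 1 and 4, regret $\tilde O(\sqrt T)$ is possible exactly for laminar families under this definition too.

**Unknown horizon:** HCB and SH can be restarted on phases of doubling length. Exposure in a phase depends only on that phase's rewards, so monotonicity is preserved. The regret bounds change by constant factors.

## VIII. Related Works

**Monotone allocation and truthful auctions:** Babaioff, Sharma and Slivkins [2] and Devanur and Kakade [7] prove $T^{2/3}$ lower bounds for deterministic truthful bandit mechanisms. The obstacle there is that payments must be computed from observed clicks. Babaioff, Kleinberg and Slivkins [8] remove it by randomization and obtain square-root regret for stochastic clicks. The adversarial question is the subject of [3], [4]. These papers require an agent's clicks to be monotone in its bid. Our lower bounds involve no payments and apply to all randomized learners.

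**Independence of irrelevant alternatives:** The IIA condition in [2] forbids a change in one agent's bid from transferring a round between two other agents. Cross-monotonicity is a related condition, but it concerns rewards and selection probabilities.

**Owners of several arms:** Babaioff, Kleinberg and Slivkins [9] study advertisers with several advertisements and a private value for each. Truthfulness then requires cyclic monotonicity of the click vector. Definition 1 concerns exposure and does not imply truthfulness in that model.

**Techniques:** HCB builds on exponential weights [1] and importance weighting [5]. Exploration inversely proportional to a gap goes back to Abe and Long [10]. Our bonus resembles the weight sharing of Herbster and Warmuth [11] and the optimistic bias of Exp3.P [5]. Absorbing tiny violations by mixing in a strictly monotone rule is an idea of Hartline and Lucier [12]. Lemma 4 uses the classical fact that the diagonal coefficients of a polynomial bounded on a cube are absolutely summable, with a dimension-free bound; see [13].

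## IX. Conclusion

An adversarial bandit learner can guarantee monotone exposure at square-root regret precisely when the protected coalitions form a laminar family. For every other family, the optimal exponent is $2/3$. We have not optimized constants or logarithms. The best dependence on the depth remains open, as does the exact exponent for total exposure with crossing coalitions, which lies between $5/9$ and $2/3$.

## Appendix A: Preliminaries for the Proof of Theorem 1

We consider the main branch, with $T\ge Kn^2$. The letter $C$ denotes absolute constants that do not depend on $c$, and $c$ is chosen last. For a random scalar or vector $Y$, write $\|Y\|_b=(\mathrm E\|Y\|^b)^{1/b}$. A variable is *predictable at $m$* if it is determined by the draws $(I,U)$ before round $m$.

Fix a round $t$ and a coalition $S\in\mathcal S$ other than $[K]$. Define
$$F(x)=\sum_{i\in S}p_i(x),\qquad f_d(x)=\sum_{i\in S}\omega_i(2^{-d}x),\qquad\sigma=\sum_{d=1}^D4^{-d}f_d(1-f_d)\le1 .$$
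The derivative of $f_d$ in direction $v$ is $2^{-d}f_d(1-f_d)$ times the difference between a weighted average of $v$ on $S$ and one on its complement. Therefore
$$\langle\nabla F,v\rangle\ge\sigma\Big(\min_{i\in S}v_i-\max_{i\notin S}v_i\Big),\qquad|\langle\nabla F,v\rangle|,\ |\langle\nabla\sigma,v\rangle|\le2\sigma\|v\|.\tag{3}$$
For the process started from $X(s)=x$, with $s\le t$, put
$$V_s(x)=\mathrm E\,F(X(t)),\qquad W_s(x)=e^{-n}+\mathrm E\,\sigma(X(t)).$$

For a $C^n$ curve $y(\tau)$, let $y^{[k]}=y^{(k)}(0)/k!$. For a formal power series $G$, write $y\preceq G$ if $\|y^{[k]}\|$ is at most the coefficient of $\tau^k$ in $G$ for $1\le k\le n$.

**Lemma 1.** *Let $x(\tau)$ be a $C^n$ curve in $\mathbb R^K$. Set $\xi=\sum_{k=1}^n\|x^{[k]}\|\tau^k$ and $\Xi=\xi/(1-5n\xi)$. For every realization of the draws,*
$$B\circ x\preceq Ch\,\Xi,\qquad Z_m\circ x\preceq CK\eta n^2\,\Xi,\qquad F\circ x\preceq C\sigma(x(0))\,\Xi .$$
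*In addition, $\|Z_m\|\le24c/n^2$ everywhere.*

*Proof.* Any fixed weighted average of the curves $e^{x_i(\tau)-x_i(0)}-1$ is $\preceq e^\xi-1$. The increment of $\Lambda_{S'}$, for any coalition $S'$, is the logarithm of one plus such an average. Thus $\Lambda_{S'}\circ x\preceq-\log(2-e^\xi)$. The function $-\log(2-e^z)$ has nonnegative Taylor coefficients and is below $3/2$ at $z=1/2$. It follows that
$$\Lambda_{S'}\circ x-x_i\preceq\frac{4\xi}{1-2\xi}.\tag{4}$$
This proves the claim for $B$.

Write $f=f_d(x(0))$. The increment of $f_d$ equals
$$\frac{f(1-f)(w_1-w_2)}{1+fw_1+(1-f)w_2},$$
where $w_1,w_2$ are averages of the preceding kind for the curve $2^{-d}x$. The function $2(e^z-1)/(2-e^z)$ also has nonnegative coefficients and converges at $z=1/2$. Hence $f_d\circ x\preceq C2^{-d}f(1-f)\,\xi/(1-2\xi)$. Summing over $d$ proves the claim for $F$.

Next fix $a\ge0$ and $U$, and let $y=U/(Kq(a))$. If $y\ge1$, the first $n$ derivatives of $\zeta$ in $a$ vanish. If $y<1$, then for small real $z$,
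$$\zeta(a+z,U)=\frac{n+2}{q(a)}(1+w)(1-y-yw)^{n+1},\qquad w=\frac{q(a)}{q(a+z)}-1 .$$
The right side is holomorphic on $|z|\le1/n$, where $|w|\le2/(n(1+a))$. Since $1/q(a)\le6K(1+a)$, it differs there from its value at zero by at most
$$6K(1+a)(n+2)\big((1+|w|)^{n+2}-1\big)\le CKn .$$
Cauchy's estimate gives
$$|\partial_a^k\zeta|/k!\le CKn^{k+1},\qquad1\le k\le n.\tag{5}$$
Composing (5) with (4) yields $Z_m\circ x\preceq CK\eta n^2\xi/(1-(4n+2)\xi)$, which proves the claim for $Z_m$. Finally, $\|Z_m\|\le6K\eta(n+2)/\gamma\le24c/n^2$. ∎

By Lemma 1, all derivatives used below have deterministic bounds for fixed $T$. We may therefore differentiate under expectations.

**Lemma 2.** *Let $n\le b\le n^2$, and let $H_m\ge0$ be predictable at $m$. Suppose that $\|Y_m\|\le C\beta hH_m$. Suppose also that $Y'_m$ is a martingale difference supported on coordinate $I(m)$, with $\|Y'_m\|\le CK\eta n^2H_m$. Then, over any interval of rounds,*
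$$\Big\|\sum_m(Y_m+Y'_m)\Big\|_b\le\frac{Cc}h\max_m\|H_m\|_b .$$

*Proof.* Let $H=\max_m\|H_m\|_b$. The terms $Y_m$ contribute at most $C\beta hTH=CcH/h$. Each coordinate of $Y'_m$ has conditional second moment at most $(CK\eta n^2H_m)^2/K$. By the martingale inequality in Appendix F, that coordinate of the sum has $L^b$ norm at most
$$C\big(\sqrt{bT/K}+bT^{1/b}\big)K\eta n^2H\le Cn^3\eta\sqrt{KT}\,H=CcH/h .$$
Here we used $T^{1/b}\le2$ and $n\le\sqrt{T/K}$. The maximum over coordinates costs a factor $K^{1/b}\le2$. ∎

**Lemma 3.** *Let $\rho=1/(20n)$. For all $s\le t$, all $x$, all $\|v\|\le\rho$ and $1\le k\le n$,*
$$\frac1{k!}\Big|\frac{d^k}{d\tau^k}V_s(x+\tau v)\Big|_{\tau=0}\le CW_s(x).$$
*Moreover, $\log W_s$ is $C$-Lipschitz.*

*Proof.* Start at $X(s)=x+\tau v$, using the same draws for all $\tau$. Let
$$M_k(m)=\max_{s\le m'\le m}\|X(m')^{[k]}\|_{n^2/k}.$$
We prove by induction on $m$ that $\sum_{k=1}^nM_k(m)\le2\rho$. This is clear for $m=s$.

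Assume it for $m$. Put $M=\sum_kM_k(m)\tau^k$, and let $g_k$ be the coefficient of $\tau^k$ in $M/(1-5nM)$. Evaluating at $\tau=1$ gives $\sum_kg_k\le4\rho$.

For $m'\le m$, let $H_{m',k}$ be the coefficient of $\tau^k$ in the series $\Xi$ of the curve $X(m')$. It is a nonnegative combination of products $\prod_l\|X(m')^{[k_l]}\|$ with $\sum_lk_l=k$. Hölder's inequality therefore gives $\|H_{m',k}\|_{n^2/k}\le g_k$.

By (2), the vectors $(Z_{m'}\circ X(m'))^{[k]}$ are martingale differences. Lemmas 1 and 2, applied to the score recursion, give
$$M_k(m+1)\le\rho\,\mathrm I(k=1)+Ccg_k .$$
Summing over $k$ completes the induction when $c$ is small.

For any $Y\ge0$, Hölder's inequality, $\sigma\le1$ and $W_s\ge e^{-n}$ imply
$$\mathrm E[\sigma(X(t))Y]\le W_s(x)^{1-1/n}\|Y\|_n\le eW_s(x)\|Y\|_n .$$
Taking $Y=H_{t,k}$ and using Lemma 1 proves the first claim. Taking $Y=\|X(t)^{[1]}\|$ and using (3) gives $|\langle\nabla W_s,v\rangle|\le4e\rho W_s$, which proves the second. ∎

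The next lemma bounds the combined effect of noise in all $K$ coordinates without losing a factor of $K$.

**Lemma 4.** *Let $\tau_0=\rho/(2e)$. For all $s\le t$ and $y\in\mathbb R^K$,*
$$\sum_{i=1}^K\ \sup_{|\tau|\le\tau_0}|\partial_i^2V_s(y+\tau e_i)|\le Cn^2W_s(y).$$

*Proof.* Fix $2\le k\le n$. By Lemma 3 and polarization (Appendix F), the $k$th derivative of $V_s$ at $y$ is a multilinear form of norm at most $Ck!(e/\rho)^kW_s(y)$.

Evaluate this form at independent uniform sign vectors $v_1,\dots,v_{k-1}$ and at the vector with coordinates
$$v_{k,i}=\operatorname{sign}(\partial_i^kV_s(y))\prod_{l<k}v_{l,i}.$$
Taking expectations removes all off-diagonal terms, so
$$\sum_i|\partial_i^kV_s(y)|\le Ck!(e/\rho)^kW_s(y).$$

Now expand $\partial_i^2V_s(y+\tau e_i)$ in $\tau$, with a remainder involving $\partial_i^nV_s$. Bound the remainder by both parts of Lemma 3. The sum in the statement is at most
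$$C\rho^{-2}W_s(y)\Big(\sum_{k\ge2}k^22^{-(k-2)}+Kn^2(2e)^{-(n-2)}\Big).$$
The bracket is bounded by an absolute constant because $K\le e^{n-2}$. ∎

## Appendix B: Proof of Theorem 1

If $T<Kn^2$, uniform play is monotone and has regret at most $T\le n\sqrt{KT}$. Otherwise, we use the notation of Appendix A. Monotonicity for $[K]$ is trivial. The main task is to prove that
$$\partial_jV_u(x)\ge-6T^{-4}\qquad\text{for all }j\in S,\ u\le t,\ x\in\mathbb R^K.\tag{6}$$

**Step 1: Splitting the derivative.** Start from $X(u)=x$, and define
$$\epsilon_s=\eta\,r_{I(s)}(s)\,\partial_a\zeta\big(a_{I(s)}(X(s)),U(s)\big).$$
By (5), $|\epsilon_s|\le CK\eta n^2$. Given the past and $I(s)$, its mean is zero, since $\int_0^1\zeta(a,U)\,dU$ does not depend on $a$. The derivative of the update maps a vector $v$ to
$$v+\beta\nabla B(X(s))v-\epsilon_sv_{I(s)}e_{I(s)}+\epsilon_s\langle\omega(X(s)),v\rangle e_{I(s)}.$$

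Let $J(u)=e_j$, and propagate $J$ using only the first three terms. Write $\mu_s(S')=\langle\omega^{S'}(X(s)),J(s)\rangle$, and let $h_i\le h$ count the members of $\mathcal S$ that contain $i$. Then
$$J_i(s+1)=\big(1-\beta h_i-\epsilon_s\mathrm I(I(s)=i)\big)J_i(s)+\beta\sum_{S'\in\mathcal S:\,i\in S'}\mu_s(S').\tag{7}$$
For small $c$, the coefficient of $J_i(s)$ is positive, so $J\ge0$. Lemma 2 with $H_s=\|J(s)\|$ gives $\max_s\|J(s)\|_n\le1+Cc\max_s\|J(s)\|_n$. Hence $\|J(s)\|_n\le2$.

Apply the chain rule to $V_s(x)=\mathrm E[V_{s+1}(X(s+1))\mid X(s)=x]$, and telescope $\mathrm E\langle\nabla V_s(X(s)),J(s)\rangle$. This gives
$$\partial_jV_u(x)=\mathrm E\langle\nabla F(X(t)),J(t)\rangle+\sum_{s=u}^{t-1}\mathrm E\big[\mu_s([K])\,\Gamma_s\big],\tag{8}$$
where $\Gamma_s=\mathrm E[\epsilon_s\,\partial_{I(s)}V_{s+1}(X(s+1))\mid X(s)]$.

**Step 2: The effect of exploration.** Put $y=X(s)+\beta B(X(s))$. Since $\epsilon_s$ is centered given $I(s)$, we can subtract $\partial_{I(s)}V_{s+1}(y)$ from the derivative in $\Gamma_s$. By Lemma 1, $\|Z_s\|\le\tau_0$. By (2), each coordinate of $Z_s\ge0$ has mean at most $\eta$. The mean value theorem and Lemma 4 yield
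$$|\Gamma_s|\le CK\eta^2n^4\,W_{s+1}(y).$$
By Lemma 3, $W_{s+1}(y)\le C\,\mathrm E[W_{s+1}(X(s+1))\mid X(s)]=CW_s(X(s))$. Also $K\eta^2n^4\le c\beta$. Thus $|\Gamma_s|\le(\beta/4)W_s(X(s))$ for small $c$.

Let $Q=(\beta/4)\sum_{s=u}^{t-1}\mu_s([K])$. Each $\mu_s([K])$ is nonnegative and predictable. By (8) and the tower property,
$$\partial_jV_u(x)\ge\mathrm E\big[\langle\nabla F(X(t)),J(t)\rangle-\sigma(X(t))Q\big]-e^{-n}\mathrm EQ.\tag{9}$$

**Step 3: The effect of the bonus.** Let $\kappa=1/(18h)$. For small $c$ we have $\beta hT\le\kappa$. Let $\mathcal G$ be the event that, for every arm $i$ and every interval of rounds in $[u,t)$,
$$\prod_s\big(1-\beta h_i-\epsilon_s\mathrm I(I(s)=i)\big)\in[1-\kappa,1+\kappa].$$
For a fixed arm and starting round, apply Lemma 2 to the increments of this product. As for $J$, its $L^{n^2}$ norm is at most $2$, and so its $L^{n^2}$ distance from $1$ is at most $Cc/h\le\kappa/e$. Markov's inequality and a union bound give
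$$\Pr(\mathcal G^c)\le KT^2e^{-n^2}\le T^{-8}.$$

Work on $\mathcal G$, and define
$$\alpha=\beta\sum_{s=u}^{t-1}\mu_s(S),\qquad\alpha'=\beta\sum_{s=u}^{t-1}\ \sum_{S'\in\mathcal S:\,S'\supsetneq S}\mu_s(S'),\qquad\nu=\max_{u\le s\le t,\ i\notin S}J_i(s).$$
An arm in $S$ belongs to $S$ and to all its supersets. By laminarity, a member of $\mathcal S$ that contains an arm outside $S$ either strictly contains $S$ or is disjoint from it. In the disjoint case, $\mu_s(S')\le\nu$. Unrolling (7) therefore gives
$$\min_{i\in S}J_i(t)\ge(1-\kappa)(\alpha+\alpha'),\qquad\nu\le(1+\kappa)(\alpha'+\kappa\nu).\tag{10}$$

For $S'\supseteq S$, the number $\mu_s(S')$ is a convex combination of $\mu_s(S)$ and coordinates of $J(s)$ outside $S$. Hence $\mu_s(S')\le\mu_s(S)+\nu$, and $\alpha'\le h\alpha+\kappa\nu$. Combining this with (10) gives $\nu\le2h\alpha$ and $\alpha'\le2h\alpha$. Consequently,
$$\min_{i\in S}J_i(t)-\nu\ge(1-\kappa)\alpha-2\kappa\alpha'-2\kappa\nu\ge(1-9\kappa h)\alpha=\frac\alpha2 .$$
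On the other hand, $4Q\le\alpha+\beta T\nu\le2\alpha$. By (3), the bracket in (9) is nonnegative on $\mathcal G$.

Everywhere, that bracket is at least $-2\|J(t)\|-Q$. Since $\|J(t)\|_2\le2$ and $\|Q\|_2\le1$, the Cauchy–Schwarz inequality bounds the right side of (9) below by $-5T^{-4}-e^{-n}$. This proves (6).

**Step 4: Exact monotonicity.** Let $j\in S$ and $u<t$. In the main branch, (6) gives
$$\frac{\partial P_t(S;r)}{\partial r_j(u)}=\eta\,\mathrm E\big[\mathrm I(I(u)=j)\,\zeta(a_j(X(u)),U(u))\,\partial_jV_{u+1}(X(u+1))\big]\ge-6\eta T^{-4}.$$
In the linear branch,
$$P_t(S;r)=\frac{|S|}K+\frac1{KT}\sum_{s<t}\sum_ir_i(s)\Big(\mathrm I(i\in S)-\frac{|S|}K\Big),$$
whose derivative in $r_j(u)$ is at least $1/(K^2T)\ge T^{-3}$. The derivative for HCB is thus at least $T^{-4}-6\eta T^{-4}\ge0$. Rewards in rounds $u\ge t$ have no effect on $P_t$. Hence HCB is $S$-monotone.

**Step 5: Regret.** Let $\Phi(x)=\sum_{d=1}^D\Lambda_{[K]}(2^{-d}x)$, and let $p^\circ=\nabla\Phi\le p$. The entropy bound $\langle\omega(y),y\rangle\ge\max_iy_i-\log K$ implies
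$$\sum_ip_i^\circ(1+a_i)\le1+(D+1)\log K\le Cn^2.\tag{11}$$

We have $0\le B_i\le ha_i$. Scores are nonnegative, and their maximum grows by at most $\beta h\log K+24c/n^2\le1$ per round. Thus $a_i\le2T$ and $\beta B_i\le2c$. In particular, the increment $z=\beta B+Z_t$ lies in $[0,1]^K$. Using $e^w\le1+w+w^2$ on $[0,1]$,
$$\Phi(x+z)-\Phi(x)\le\sum_ip_i^\circ(z_i+z_i^2)\le\sum_ip_i^\circ\big(Z_{t,i}+2\beta B_i+2Z_{t,i}^2\big).$$
Since $Z_{t,i}\le\eta(n+2)/q(a_i)$, equation (2) bounds the conditional mean of $Z_{t,i}^2$ by $C\eta^2nK(1+a_i)$. Summing over rounds and using (11),
$$\mathrm E\,\Phi(X(T+1))\le D\log K+\eta\,\mathrm E\sum_tr_{A(t)}(t)+Cn^2T(\beta h+\eta^2nK).$$
For each $i$, the left side is at least $(1-\gamma)\mathrm EX_i(T+1)\ge(1-\gamma)\eta\sum_tr_i(t)$. The linear branch adds at most $1$ to the regret. Therefore
$$\mathrm{Reg}(T)\le1+\gamma T+\frac{Cn^2}\eta+Cn^3\eta KT=O\big(hn^5\sqrt{KT}\big).\qquad∎$$

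## Appendix C: Proof of Theorem 2

In both cases we can label some of the arms $0,1,\dots,N$ so that the following holds. For each $i\in[N]$, the learner is monotone for coalitions $S_i$ and $S_i'$ that contain arm $0$ and satisfy
$$S_i\cap[N]=\{i\},\qquad S'_i\cap[N]=[N]\setminus\{i\}.$$
For a crossing pair, take $N=2$, with arm $0$ in the intersection and one arm in each difference. For a cross-monotone learner, take $N=K-1$. All remaining arms receive reward zero.

**A comparison.** Fix a round. Let $x$ be the probability of playing $i$, and let $y$ be the probability of playing outside $[N]$. Let $\tilde x,\tilde y$ be the same probabilities after the rewards of arm $0$ are raised. Monotonicity for $S_i$ gives $x\le\tilde x+\tilde y$. Monotonicity for $S_i'$ gives $1-x-y\le1-\tilde x$. Thus
$$\tilde x-y\le x\le\tilde x+\tilde y.\tag{12}$$
These inequalities survive averaging over the rewards of the other arms.

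**The instances.** Let $R>0$ bound the regret. Set
$$L=\lfloor\log_2T\rfloor,\qquad T'=2^L,\qquad\varepsilon=4R/T',\qquad\delta=1/(24L).$$
If $\varepsilon>1/4$, then $R>T/32$ and the theorem holds. Assume $\varepsilon\le1/4$.

In instance $(i,s)$, arm $0$ has reward zero. The arms in $[N]$ have independent Bernoulli rewards of mean $1/2$, except that arm $i$ has mean $1/2+\varepsilon$ after round $s$. Write $x_t^i(s)$ and $y_t^i(s)$ for the two probabilities above in round $t$.

By (1), $\sum_{t\le T'}x_t^i(0)\ge3T'/4$. The law of $A(t)$ in instance $(i,t-1)$ does not depend on $i$, so $N^{-1}\sum_ix_t^i(t-1)\le1/2$.

For $\ell\in\{1,2,4,\dots,T'/2\}$ and $s\in\{0,2\ell,\dots,T'-2\ell\}$, define
$$G(s,\ell)=\frac1N\sum_{i=1}^N\ \sum_{t=s+\ell+1}^{s+2\ell}\big(x_t^i(s)-x_t^i(s+\ell)\big).$$
Telescoping $x_t^i(0)-x_t^i(t-1)$ along the binary expansion of $t-1$ gives
$$\sum_{\ell,s}G(s,\ell)\ge T'/4.\tag{13}$$
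We will show that
$$G(s,\ell)\le\ell\Big(\varepsilon\sqrt{\frac{2R}{\delta N}}+6\delta\Big).\tag{14}$$

**Short blocks.** Instances $(i,s+\ell)$ and $(i,s)$ differ only on arm $i$ in the block $(s,s+\ell]$. Let $m_i$ be the expected number of plays of $i$ in this block under the former instance. The Bernoulli divergence $\mathrm{kl}(1/2,1/2+\varepsilon)$ is at most $4\varepsilon^2$. The chain rule and Pinsker's inequality bound the total variation distance between the histories by $\varepsilon\sqrt{2m_i}$.

Through round $s+\ell$, the instances $(i,s+\ell)$ all have the same law. Hence $\sum_im_i\le\ell$, and
$$G(s,\ell)\le\ell\varepsilon\sqrt{2\ell/N}.$$
This proves (14) when $\ell\le R/\delta$.

**Long blocks.** Suppose $\ell>R/\delta$. In both instances, raise the reward of arm $0$ to $1/2$ through round $s$ and to $1/2+\delta$ in the block. Leave it at zero afterward. Tildes refer to these raised instances.

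Apply (1) against arm $0$ through round $s+\ell$ in the raised instances $(i,s+\ell)$, which share one law up to that round. This gives $\sum_i\tilde m_i\le R/\delta$. As before, for every $t$,
$$\frac1N\sum_i\big(\tilde x_t^i(s)-\tilde x_t^i(s+\ell)\big)\le\varepsilon\sqrt{\frac{2R}{\delta N}}.$$

Next, apply (1) against arm $i$ through round $s+2\ell$. In a raised instance, the learner gains at most $\delta\ell$ on that arm during the block and gains nothing elsewhere. After the block, each play outside $[N]$ loses at least $1/2$. In an unraised instance there are no gains. With sums over $s+\ell<t\le s+2\ell$, we obtain
$$\sum_t\tilde y_t^i(s)\le2R+2\delta\ell,\qquad\sum_ty_t^i(s+\ell)\le2R.$$
By (12),
$$x_t^i(s)-x_t^i(s+\ell)\le\tilde x_t^i(s)-\tilde x_t^i(s+\ell)+\tilde y_t^i(s)+y_t^i(s+\ell).$$
Since $4R+2\delta\ell\le6\delta\ell$, this proves (14).

**Summation.** There are $L$ block lengths, and $T'/(2\ell)$ values of $s$ for each. Equations (13) and (14) imply
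$$\varepsilon\sqrt{48RL/N}\ge\frac1{4L}.$$
Therefore $R^3\ge NT'^2/(12288L^3)\ge NT^2/(40L)^3$. ∎

## Appendix D: Proof of Theorem 3

Condition on the exploration rounds and the arms drawn in them. Raising the rewards of $S$ can only lower the estimated losses in $S$, and it leaves the others unchanged. The exponential weight of $S$ therefore cannot decrease, so SH is monotone for every $S$.

The regret bound is trivial if $\theta=1$. Otherwise, the loss estimates are nonnegative and unbiased, with second moments at most $K/\theta$. The standard exponential-weights bound with learning rate $\lambda=\theta^2/K$ gives
$$\mathrm{Reg}(T)\le\theta T+\frac{\log K}\lambda+\frac{\lambda KT}{2\theta}=\frac52\theta T.\qquad∎$$

## Appendix E: Proof of Theorem 4

Label arms $0,1,2$ as in Appendix C. Under weak monotonicity, (12) holds after summation over all rounds. Suppose that the regret is at most $R=c'T^{5/9}$, and set
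$$\varepsilon=8R/T,\qquad\Delta=96\varepsilon,\qquad R'=R+\Delta T,\qquad\ell=\lceil R'(12T)^{1/3}\rceil,\qquad g=R'/\ell .$$
For a small absolute constant $c'$, we have $\Delta\le1/4$, $\ell\le T$ and $\Delta\sqrt{3\ell}\le1/8$. Also $g\le1/2$.

Split the rounds into at most $2T/\ell$ consecutive blocks of length at most $\ell$. Given bits $z=(z_b)$, let arm $1$ have independent Bernoulli rewards of mean $1/2-\varepsilon+\Delta z_b$ in block $b$. Arm $2$ always pays $1/2$, and all other arms pay zero. Let $f(z)$ be the expected number of plays of arm $1$. By (1), $f(0)\le T/8$. The divergence between the two possible reward laws of arm $1$ is at most $6\Delta^2$.

**Changing one bit increases $f$ by at most $6\ell$.** Fix a block $b$ and all other bits. Raise arm $0$ to $1/2-g$ before the block and to $1$ within it. Leave it at zero afterward. In (1) against arm $0$ or $2$, we may count the mean of arm $1$ as $1/2$ if we replace $R$ by $R'$. For either value of $z_b$, this gives the following bounds on expected counts.

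- Comparison with arm $2$ before the block allows at most $R'/g=\ell$ plays outside $\{1,2\}$ in that period.
- Comparison with arm $2$ over all rounds allows at most $\ell+2R'\le2\ell$ such plays after the block. There are thus at most $4\ell$ in total.
- Comparison with arm $0$ through the end of the block allows at most $2(R'+gT)\le4gT$ plays of arm $1$ in the block.

By the last bound and Pinsker's inequality, changing $z_b$ changes the expected number of plays of arm $1$ in the raised instance by at most
$$T\Delta\sqrt{12gT}\le R'\sqrt{12R'T/\ell}\le\ell .$$
In the unraised instances, there are at most $2R'\le\ell$ expected plays outside $\{1,2\}$. The summed form of (12) now bounds the increase in $f$ by $4\ell+\ell+\ell$.

**Random bits.** Let the bits be independent with mean $1/48$. Changing them from zero one at a time gives
$$\mathrm Ef(z)\le\frac T8+6\ell\cdot\frac{2T}{48\ell}=\frac{3T}8 .$$

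Let $N_b$ count the plays of arm $1$ in block $b$. Through the end of that block, the histories under $z_b=0$ and $z_b=1$ have total variation distance at most $\Delta\sqrt{3\ell}\le1/8$. The learner's expected gain over arm $2$ is therefore at most
$$\varepsilon\,\mathrm Ef(z)+\Delta\sum_b\mathrm E\big[(z_b-\tfrac1{48})N_b\big]\le\frac{3\varepsilon T}8+\frac\Delta{48}\cdot\frac T8=\frac{5\varepsilon T}8 .$$
Arm $1$ gains $\varepsilon T$ over arm $2$ in expectation. The regret is thus at least $3\varepsilon T/8=3R$, a contradiction. ∎

## Appendix F: Two Standard Inequalities

**Martingale moments** [14, Theorem 4.1]. There is an absolute constant $C$ such that, for real martingale differences $d_m$ with respect to a filtration $(\mathcal F_m)$ and every $b\ge2$,
$$\Big\|\sum_md_m\Big\|_b\le C\sqrt b\,\Big\|\Big(\sum_m\mathrm E[d_m^2\mid\mathcal F_{m-1}]\Big)^{1/2}\Big\|_b+Cb\,\big\|\max_m|d_m|\big\|_b .$$

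**Polarization.** For a symmetric $k$-linear form $H$ on a real normed space,
$$\sup_{\|v_1\|,\dots,\|v_k\|\le1}|H(v_1,\dots,v_k)|\le\frac{k^k}{k!}\sup_{\|v\|\le1}|H(v,\dots,v)|,$$
and $k^k/k!\le e^k$.
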